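# Byzantine-robust support recovery when no machine can learn alone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study exact recovery of the support of an $s$-sparse regression vector from $m$ machines with $n$ observations each, when a fraction $\alpha$ of the machines is Byzantine. Existing distributed guarantees start from an accurate local estimator and need $n$ to be much larger than $s$. We give a polynomial-time method that succeeds, up to logarithmic factors, as soon as the total sample size satisfies $N=mn\gtrsim s+\alpha^2s^2/n$. It allows every $n\ge1$ and any well-conditioned sub-Gaussian design with unknown covariance, and it needs neither trusted data nor an irrepresentable condition. The smallest coefficient may be of order $N^{-1/2}+\alpha n^{-1/2}+\alpha s/N$, which is information-theoretically optimal when $m\ge s/\sqrt n$. Conversely, in dimension at least $s^2$ and for $s\ll N\ll\alpha^2s^2/n$, low-degree tests cannot even detect the signal, however strong it is. For small machines, and in particular for the classical contamination model $n=1$, the two results give an all-or-nothing transition.

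**Keywords** Byzantine robustness · Support recovery · Partial covariance · Low-degree lower bound

## 1 Introduction

In a distributed system, some machines may send arbitrary messages to the master because of a failure or an attack. Such machines are called Byzantine. We consider variable selection in their presence. Let $N=mn$ i.i.d. observations from
$$Y=X^{\mathrm T}\beta^*+\epsilon,\qquad \beta^*\in\mathbb R^p,\qquad S=\operatorname{supp}(\beta^*),\qquad |S|\le s,\tag{1}$$
be stored evenly on machines $\mathcal H_1,\dots,\mathcal H_m$. At most $b=\alpha m$ machines are Byzantine. They may collude, they know $\beta^*$ and all the data, and they may be chosen after the data are drawn. The master wants to find $S$ exactly.

Tu, Liu and Mao (2023) proved the first support recovery theorem in Byzantine distributed learning. Their SLARD method combines a coordinate-wise median of gradients with the Gram matrix of a trusted master. Under the irrepresentable condition, it recovers $S$ when
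$$\min_{l\in S}|\beta_l^*|\gtrsim\|\Sigma_{S\times S}^{-1}\|_\infty\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{\log n}{N}}\Big),\qquad n\gg\max(s^3,ms)\log n,$$
where $\Sigma=\mathbb EXX^{\mathrm T}$. In this regime a single machine can already estimate $\beta^*$ consistently. Later work keeps a good starting point among its hypotheses. Wang et al. (2026) assume $s\le n$ and an initial estimator at the local rate, and the support guarantee of Wu and Shi (2026) is conditional on an initializer. Yet pooling data matters most when $n\ll s$, so that no machine can learn alone.

The opposite extreme $n=1$ belongs to robust statistics (Chen et al. 2013; Balakrishnan et al. 2017; Liu et al. 2020). For unknown $\Sigma$, the best polynomial-time guarantees we know of are the $\ell_2$ bounds of Liu and Novikov (2024). For sub-Gaussian designs, thresholding their estimators finds coefficients of size $\sqrt\alpha$ from $\tilde O(s^2+s/\alpha)$ samples, or of size $\alpha^{3/4}$ from $\tilde O(s^4+s/\alpha^{3/2})$ samples. They also give statistical query evidence that $\ell_2$ error $o(\sqrt\alpha)$ requires about $s^4$ samples. This suggests that the optimal signal strength, of order $\alpha$, cannot be reached cheaply through better $\ell_2$ estimation.

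In this paper we show that it can be reached by another route. Up to logarithmic factors, our method works whenever
$$n\gtrsim\frac sm+\frac{\alpha s}{\sqrt m},\qquad\text{equivalently}\qquad N\gtrsim s+\frac{\alpha^2s^2}{n},\tag{2}$$
and we prove a matching low-degree lower bound. For $n=1$, it finds coefficients of size $\tilde O(\alpha+N^{-1/2})$ from $\tilde O(s+\alpha^2s^2)$ samples. For constant $\alpha$ and $m=s^{3/2}$, it attains the optimal signal strength with about $s^{1/4}$ observations per machine, in place of $s^3$.

The method tests a variable by multiplying two regression residuals, so that two errors of order $\sqrt{\alpha/n}$ enter only through their product. This device is classical (Robinson 1988; Zhang and Zhang 2014; Chernozhukov et al. 2018), but its usual analysis does not suffice here. That analysis leaves a remainder of order $s/N$, which is close to one at the boundary of (2) when $\alpha^2s\le n$. Sample splitting does not help either, because the adversary sees every fold.

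We instead compare each robust fit with the least squares fit on the *uncorrupted sample*. The normal equations then cancel the remainder $s/N$ exactly. The adversary can still steer the working model $T$, but we show that the cost of this depends on $|T\triangle S|$ and not on $s$. This number can therefore be halved repeatedly until it is zero.

### 1.1 Paper organization and notations

Section 2 describes the method, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for entrywise norms of vectors and matrices, and $\|\cdot\|$ for the spectral norm. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The uncorrupted design matrix is $\mathbf X\in\mathbb R^{N\times p}$, with columns $x_l$, and $y=\mathbf X\beta^*+\epsilon$. The projection onto the span of $\{x_l:l\in T\}$ is $P_T$. The function $\phi_t$ clips its argument to $[-t,t]$. Generic constants $C,c$ depend only on the constants in Assumption A.

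## 2 Proposed methods

The method is given $s$, $b$, a noise scale $\sigma$, and a number $R\ge1$ with $|\beta^*|_2\le R\sigma$. Dividing the responses by $\sigma$, we take $\sigma=1$ here and in the proofs of the upper bound. For a large constant $C_0$, put
$$L=\lceil C_0\log(3pNR)\rceil,\qquad \lambda_0=\frac1{\sqrt N}+\frac\alpha{\sqrt n}+\frac{\alpha s}N,$$
$$\lambda=L^7\lambda_0,\qquad\delta=L^3\sqrt{\lambda_0},\qquad k_*=\frac1{L^{8}\lambda_0},\qquad\bar s=10sL.$$

### 2.1 Robust aggregation

For scalar messages, $\operatorname{Trim}$ deletes the $b$ largest and $b$ smallest values and averages the rest.

For vectors $g_1,\dots,g_m$, we use the filter of Diakonikolas, Kamath et al. (2019) with a semidefinite test, as in Balakrishnan et al. (2017) and Steinhardt et al. (2018). Let $\mathcal V$ be a compact convex set of positive semidefinite matrices, and write $|v|_V^2=v^{\mathrm T}Vv$. Start from the weights $w_j=1/m$. With $\mu_w=\sum_jw_jg_j/\sum_jw_j$, compute
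$$\Lambda=\max_{V\in\mathcal V}\sum_jw_j|g_j-\mu_w|_V^2.$$
If $\Lambda\le9$, return $\mu_w$. Otherwise set $\tau_j=|g_j-\mu_w|_V^2$ at a maximizer, multiply $w_j$ by $1-\tau_j/\max_{i:w_i>0}\tau_i$, and repeat.

Our test sets treat the coordinates in a working model $T$ as dense and the others as sparse:
$$\mathcal V(T,M)=\Big\{V\succeq0:\ \Big(1+\frac{\bar sL}m\Big)\operatorname{tr}V+\frac L{\sqrt m}\,|V_{T^c\times T^c}|_1\le\frac n{L^3M^2}\Big\}.\tag{3}$$

### 2.2 Regression with a partly known support

Algorithm 1 regresses a column $z\in\{y,x_1,\dots,x_p\}$ on the variables in $T$ and on at most $Lk$ others. It is a version of robust iterative hard thresholding (Jain et al. 2014; Liu et al. 2020). The small constants $\eta,c_0>0$ are fixed in the proof of Lemma 3.

**Algorithm 1** $\operatorname{Fit}(z,T,k)$

Start from $\theta_0=0$, carry out the following steps for $t=0,\dots,L-1$, and return $\theta_L$.

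1. Put $r_t=LR(1-c_0)^t$ and $M_t=\max(1,r_t)$. Machine $j$ reports
$$g_j(z,\theta_t,M_t)=\frac1n\sum_{i\in\mathcal H_j}X_i\,\phi_{LM_t}(z_i-X_i^{\mathrm T}\theta_t).$$
If $k=0$, it reports only the coordinates in $T$.
2. The master applies the filter with $\mathcal V(T,M_t)$ and obtains $\hat g$.
3. In $\theta_t+\eta\hat g$, the master keeps the coordinates in $T$ and the $Lk$ largest in magnitude outside $T$, and sets the rest to zero. Rounding to $(pN)^{-1}\mathbb Z^p$ gives $\theta_{t+1}$.

### 2.3 Selection by robust partial covariances

Given a pilot $\beta^0$ and a model $T$, compute $\hat\theta_l=\operatorname{Fit}(x_l,T\setminus\{l\},0)$ for all $l$ in parallel. Then define
$$\hat\gamma_l(T)=\operatorname{Trim}\Big\{\frac1n\sum_{i\in\mathcal H_j}\phi_L(X_{il}-X_i^{\mathrm T}\hat\theta_l)\,\phi_L(Y_i-X_i^{\mathrm T}\beta^0_{T\setminus\{l\}}):\ 1\le j\le m\Big\}.\tag{4}$$
This estimates the sample covariance of $Y$ and $X_l$ after both are regressed on the other variables in $T$.

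**Algorithm 2** Support recovery

1. Set $T=\emptyset$ and $k=s$.
2. *Coarse phase.* While $k>k_*$, compute $\beta=\operatorname{Fit}(y,T,k)$, and set $T\leftarrow\{l:|\beta_l|>\lambda/2\}$ and $k\leftarrow\lfloor k/2\rfloor$.
3. If $k=0$, return $T$. Otherwise compute $\beta^0=\operatorname{Fit}(y,T,k)$ and set $T\leftarrow T\cup\operatorname{supp}(\beta^0)$.
4. *Fine phase.* While $k\ge1$, do the following.
   - Repeat $L$ times: add to $T$ the $k$ indices $l\notin T$ with the largest $|\hat\gamma_l(T)|$, or all of them if fewer remain.
   - Set $T\leftarrow\{l\in T:|\beta_l^0|>\delta\text{ or }|\hat\gamma_l(T)|>\rho\lambda/4\}$ and $k\leftarrow\lfloor k/2\rfloor$.
5. Return $T$.

Here $\rho$ is the eigenvalue bound in Assumption A. The two phases follow the pattern of multi-stage selection and forward–backward selection for clean data (Zhang 2013, 2011).

**Remark 1** Algorithm 2 runs in polynomial time and uses $O(L^3)$ rounds. In each round, a machine sends $p$ numbers in the coarse phase and $O(psL)$ in the fine phase. It may instead send its whole sample once. The communication per machine is thus $\tilde O(p\min(n,s))$, compared with $O(p)$ per round for SLARD.

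## 3 Theoretical properties

### 3.1 Exact support recovery

**Assumption A** There are known constants $C_X,\rho>0$ such that $\mathbb E\exp\{(v^{\mathrm T}X)^2/C_X^2\}\le2$ and $\mathbb E(v^{\mathrm T}X)^2\ge\rho$ for all unit vectors $v$.

**Assumption B** The noise satisfies $\mathbb E(\epsilon\mid X)=0$ and $\mathbb E\{\exp(\epsilon^2/\sigma^2)\mid X\}\le2$.

Assumption A imposes no incoherence on $\Sigma$ and no sparsity on its inverse. Assumption B allows heteroscedastic noise. Unlike the conditions of Tu et al. (2023), it excludes heavy tails.

**Theorem 1** *Suppose Assumptions A and B hold, $\alpha\le1/10$, $C_0$ is sufficiently large, and*
$$n\ge L^6\Big(\alpha+\frac sm+\frac{\alpha s}{\sqrt m}\Big).\tag{5}$$
*If*
$$\min_{l\in S}|\beta_l^*|\ge\sigma L^7\Big(\frac1{\sqrt N}+\frac\alpha{\sqrt n}+\frac{\alpha s}N\Big),\tag{6}$$
*then with probability at least $1-1/(pN)$, Algorithm 2 returns $S$ for every behavior of the Byzantine machines.*

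The last term of (6) is at most $\alpha/\sqrt n$ when $N\ge s\sqrt n$. Since (5) gives $N\ge\max(s,\alpha^2s^2/n)$, we obtain the following.

**Corollary 1** *Suppose in addition that $n=1$, or $n\le(\alpha^2s)^{2/3}$, or $m\ge s/\sqrt n$. Then (6) can be replaced by*
$$\min_{l\in S}|\beta_l^*|\ge2\sigma L^7\Big(\frac1{\sqrt N}+\frac\alpha{\sqrt n}\Big).$$

**Remark 2** Apart from the logarithms, no procedure improves on this signal strength. The argument is standard (Chen et al. 2018; Yin et al. 2018). Take $X\sim\mathcal N(0,I_p)$, $\epsilon\sim\mathcal N(0,\sigma^2/4)$, and two parameters that differ in the position of one coefficient of size $h$. By Pinsker's inequality, the laws of $q$ observations are within total variation distance $\sqrt{2q}\,h/\sigma$. If $h\le\sigma/(4\sqrt N)$, the full samples are within distance $1/2$. If $h\le\sigma\alpha/(4\sqrt n)$, couple the samples machine by machine. With probability at least $1/2$, at most $b$ machines differ, and the adversary turns one sample into the other. In both cases every procedure errs with probability at least $1/4$ under one of the two parameters.

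### 3.2 A matching computational lower bound

The requirement $N\gtrsim s$ is present, up to logarithms, even without an adversary (Wainwright 2009). The other term of (2) dominates when $\alpha\sqrt m\ge1$. We show that it is necessary in the low-degree model (see Kunisky et al. 2019), even if the master sees all the data and holds $n_0$ additional trusted observations.

Under $\mathbb Q$, all covariate entries and responses are independent $\mathcal N(0,1)$. Under $\mathbb P$, the set $S$ is uniform among sets of size $s$, and $v=s^{-1/2}\mathbf 1_S$. Fix $\varrho\in(0,1)$. Each machine independently draws $\xi=1-2/\alpha$ with probability $\alpha/2$, and $\xi=1$ otherwise. Trusted observations have $\xi=1$. Given these variables, the observations are independent, with
$$Y\sim\mathcal N(0,1),\qquad X\mid Y\sim\mathcal N(\varrho\,\xi Yv,\ I_p-\varrho^2vv^{\mathrm T}).$$
For $\xi=1$ this is model (1) with $\Sigma=I_p$, $\beta^*=\varrho v$ and noise variance $1-\varrho^2$. The signal-to-noise ratio can therefore be arbitrarily large. The other machines are Byzantine, and there are at most $\alpha m$ of them with probability at least $1-e^{-\alpha m/6}$.

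**Theorem 2** *Let $p\ge s^2$, $m^{-1/2}\le\alpha\le1/10$, and $\kappa=\alpha s/(n\sqrt m)$. There are absolute constants $c,C$ such that the following holds for every $\varrho$. If $f$ is a polynomial of degree $d\le c\kappa$ in the covariates, whose coefficients are square-integrable functions of the responses, then*
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\Big\{\exp\Big(\frac{Cd^2}{\kappa^2}+\frac{2n_0d}s\Big)-1\Big\}\operatorname{Var}_{\mathbb Q}f.$$

Note that $\kappa^2=\alpha^2s^2/(nN)$. When $N\ll\alpha^2s^2/n$, no polynomial of degree $o(\kappa)$ separates $\mathbb P$ from $\mathbb Q$. This remains true with a trusted master of size $n_0=n$, because $n/s\le1/\kappa$.

A support recovery procedure would distinguish the two laws. Take $\varrho\ge1/2$. Given an output $\hat S$ of size $s$, average $YX^{\mathrm T}\mathbf 1_{\hat S}/\sqrt s$ over a slowly growing number of unused trusted observations. The average tends to $\varrho$ under $\mathbb P$ if $\hat S=S$, and to zero under $\mathbb Q$. Procedures designed for weaker signals are covered by first adding noise to the responses.

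For $n=1$ or $n\le(\alpha^2s)^{2/3}$, the transition is thus all-or-nothing. Below (2), low-degree tests detect no signal of any strength. A polylogarithmic factor above (2), Algorithm 2 recovers the support at nearly the weakest signal that any procedure can handle.

**Remark 3** Theorem 2 is unconditional, but its extension to all polynomial-time algorithms is conjectural. That interpretation should be restricted to noise that is at least inverse polynomial, since lattice methods can exploit exponentially small noise (Gamarnik and Zadik 2018). The construction follows the moment-matching approach of Diakonikolas, Kong and Stewart (2019). For $n=1$, Brennan and Bresler (2020) derived a quadratic barrier from a variant of the planted clique conjecture. The new content of Theorem 2 is the dependence on $n$.

**Remark 4** For sparse *mean* estimation, Ma et al. (2023) showed that a minimum signal condition removes the quadratic barrier. Theorem 2 indicates that no such condition removes it in regression.

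## 4 Concluding remarks

Byzantine-robust variable selection does not require any machine to be able to estimate the model. Up to logarithms, $s/m+\alpha s/\sqrt m$ observations per machine suffice, and this number is tight for low-degree methods when $p\ge s^2$.

Several questions remain. We do not know whether the term $\alpha s/N$ in (6) can be removed in polynomial time when $m<s/\sqrt n$. We have not treated heavy-tailed noise, adaptation to unknown $\alpha$, or protocols limited to $\tilde O(p)$ communication. The logarithmic factors are not optimized, and we make no claim about numerical performance.

## Appendix

Generic constants do not depend on $C_0$, so we may assume that $L$ exceeds any of them. In Sections A.2–A.5 we assume the hypotheses of Theorem 1, with $\sigma=1$. In particular $s/N\le L^{-6}$ and $\bar sL/N\le10L^{-4}$. We will also use
$$\frac\alpha n+\frac{\alpha s}N\le\lambda_0,\qquad\frac1N\le\lambda_0^2,\qquad\frac\alpha{n\sqrt m}=\frac{\alpha}{\sqrt n}\cdot\frac1{\sqrt N}\le\lambda_0^2.\tag{7}$$

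### A.1 The aggregators

For $u\in\mathbb R^m$, define the seminorm $\omega(u)=m^{-1}\max_{|J|\le b}\sum_{j\in J}|u_j|$. Put $\omega_c(u)=\omega(u-\bar u\mathbf 1)$, where $\bar u$ is the mean of the entries. Then
$$\omega_c(u)\le2\omega(u),\qquad\omega(u)\le\min\big\{|u|_1/m,\ \sqrt{\alpha/m}\,|u|_2,\ \alpha|u|_\infty\big\}.\tag{8}$$

**Lemma 1** *Let $\alpha\le1/10$, and suppose that at most $b$ messages differ from their clean values.*

(i) *For clean scalars $u$, we have $|\operatorname{Trim}-\bar u|\le3\omega_c(u)$.*

(ii) *Let the clean vectors $g_j^\circ$ have mean $\bar g$ and satisfy $m^{-1}\sum_j|g_j^\circ-\bar g|_V^2\le1$ for all $V\in\mathcal V$. Then the filter stops within $m$ updates, and $|\hat g-\bar g|_V\le6\sqrt\alpha$ for all $V\in\mathcal V$.*

*Proof* (i) The $i$-th received order statistic lies between the clean order statistics of ranks $i-b$ and $i+b$. So $\operatorname{Trim}$ lies between the averages of the $m-2b$ smallest and the $m-2b$ largest clean values. Both are within $2\omega_c(u)/(1-2\alpha)$ of $\bar u$.

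(ii) Let $\mathcal B$ be the set of altered messages. We maintain the invariant that no more weight has been removed from $\mathcal B^c$ than from $\mathcal B$. Under it, the numbers $d_j=1/m-w_j\mathbb I(j\notin\mathcal B)\in[0,1/m]$ have sum at most $2\alpha$. The identity
$$\Big(1-\sum_jd_j\Big)(\mu_w-\bar g)=-\sum_jd_j(g_j^\circ-\bar g)+\sum_{j\in\mathcal B}w_j(g_j-\mu_w)$$
and the Cauchy–Schwarz inequality give, for all $V\in\mathcal V$,
$$|\mu_w-\bar g|_V^2\le\frac{(\sqrt{2\alpha}+\sqrt{\alpha\Lambda})^2}{(1-2\alpha)^2}\le\frac{25}8\alpha(2+\Lambda).$$
If $\Lambda\le9$, this is the claim. If $\Lambda>9$, then at the maximizer
$$\sum_{j\notin\mathcal B}w_j\tau_j\le1+|\mu_w-\bar g|_V^2\le1+\tfrac5{16}(2+\Lambda)\le\Lambda/2,$$
so the update preserves the invariant. Each update sets a positive weight to zero. ∎

### A.2 Properties of the uncorrupted sample

We use two standard facts (Vershynin 2018, Sections 4.6–4.7 and 8.6).

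**(F1)** Take $q$ independent copies of $X$ and a fixed $d$-dimensional subspace. With probability at least $1-2e^{-t}$, every unit vector $v$ in the subspace satisfies
$$\Big|\sum_i(X_i^{\mathrm T}v)^2-qv^{\mathrm T}\Sigma v\Big|\le C\big\{\sqrt{q(d+t)}+d+t\big\}.$$

**(F2)** (Talagrand's comparison inequality.) Let the random vector $W$ satisfy $\|v^{\mathrm T}W\|_{\psi_2}\le\nu|v|_2$ for all $v$. Let $Z$ be standard Gaussian, and let $\Phi$ be a seminorm with $\Phi\le r|\cdot|_2$. With probability at least $1-2e^{-t}$,
$$\Phi(W)\le C\nu\{\mathbb E\Phi(Z)+r\sqrt t\}.$$

The idea of using (F2) to transfer a semidefinite certificate from Gaussian data is due to Diakonikolas, Hopkins et al. (2024).

Let $\bar\beta$ be the least squares fit of $y$ on $S$, and let $\bar r=y-\mathbf X\bar\beta=(I-P_S)\epsilon$. Given $T$, let $\bar\theta_l$ be the least squares fit of $x_l$ on $T\setminus\{l\}$, and put
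$$a_l=x_l-\mathbf X\bar\theta_l,\qquad G_{jl}=\frac1n\sum_{i\in\mathcal H_j}a_{li}\bar r_i,\qquad G_l=(G_{jl})_{j\le m}.$$
For a set $F$ of variables, let $\mathcal W_F$ consist of the vectors in $\operatorname{span}\{x_l:l\in S\cup F\}$ that are orthogonal to every $x_l$ with $l\in S\setminus F$. Call a pair $(T,K)$ *close* if $K$ is a positive integer and
$$|T\triangle S|\le K\le\min(4sL,1/\lambda_0).$$

**Lemma 2** *With probability at least $1-1/(pN)$, all of the following hold.*

(a) *For every $\bar s$-sparse $v$ and every set $I$ of rows,*
$$\tfrac\rho2N|v|_2^2\le|\mathbf Xv|_2^2\le CN|v|_2^2,\qquad|(\mathbf Xv)_I|_2^2\le C(\bar s+|I|)L|v|_2^2.$$

(b) *We have $|\bar\beta-\beta^*|_\infty+|\mathbf X^{\mathrm T}\bar r/N|_\infty\le C\sqrt{L/N}$ and $|\bar r|_\infty\le L/2$.*

(c) *For $|F|\le8sL$, $a\in\mathcal W_F$ and every set $I$ of rows, $|a_I|_2^2\le C(|F|+|I|)L|a|_2^2/N$.*

(d) *Let $z\in\{y,x_1,\dots,x_p\}$, $M\in\{1,M_0,\dots,M_{L-1}\}$ and $|T|\le\bar s$. Let $\theta\in(pN)^{-1}\mathbb Z^p$ be $\bar s$-sparse with $|\theta|_2\le2LR$. Then the clean messages $g_j(z,\theta,M)$ satisfy the hypothesis of Lemma 1(ii) for $\mathcal V(T,M)$.*

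(e) *For every close pair $(T,K)$ and every set $E$ of at most $K$ variables,*
$$\sum_{l\in E}\big\{(a_l^{\mathrm T}\epsilon/N)^2+\omega(G_l)^2\big\}\le CL^3K\lambda_0^2.$$

*Proof* Each part below fails with probability at most $Ce^{-L}$.

Part (a) follows from (F1) and a union bound over supports and row sets. For (b), condition on $\mathbf X$ satisfying (a). The entries of $\bar\beta-\beta^*$ and $\mathbf X^{\mathrm T}\bar r/N$ are linear forms in $\epsilon$ with coefficient norm at most $C/\sqrt N$. Those of $\bar r$ have coefficient norm at most one. A sub-Gaussian tail bound gives (b).

(c) If $|I|L\ge cN$, the claim is trivial. Otherwise, for $c$ small enough, (a) gives $|(\mathbf Xv)_{I^c}|_2^2\ge\rho N|v|_2^2/4$ for all $\bar s$-sparse $v$.

Write $a=\mathbf Xu$ with $u$ supported on $S\cup F$. By the orthogonality in the definition of $\mathcal W_F$, the vector $u$ minimizes $|\mathbf Xv|_2$ among the vectors $v$ supported on $S\cup F$ with $v_F=u_F$. Let $v$ minimize $|(\mathbf Xv)_{I^c}|_2$ over the same set. Comparing the two minimization problems gives
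$$|a_I|_2\le|(\mathbf Xv)_I|_2,\qquad\rho N|v|_2^2/4\le|(\mathbf Xv)_{I^c}|_2^2\le|a|_2^2.$$
Defined through the Moore–Penrose inverse, $v$ is a linear function of $u_F$ that depends only on the rows outside $I$. So $v$ lies in an $|F|$-dimensional subspace that is independent of the rows in $I$. Apply (F1) conditionally with $t=C(|F|+|I|)L$, and take a union bound over $F$ and $I$. This gives $|(\mathbf Xv)_I|_2^2\le C(|F|+|I|)L|v|_2^2$ and proves (c).

(d) Fix $(z,M,T,\theta)$. The $m\times p$ matrix $W$ with rows $g_j-\mathbb Eg_j$ satisfies the hypothesis of (F2) with $\nu=CLM/\sqrt n$. Let $\mathcal V_1$ be the set (3) with right-hand side one, and put
$$\Phi(W)^2=\sup_{V\in\mathcal V_1}\frac1m\sum_j|W_j|_V^2.$$
This defines a seminorm with $\Phi\le(m+\bar sL)^{-1/2}|\cdot|_2$. Let $Z$ be a standard Gaussian matrix and $Z_T$ its columns in $T$. Splitting each row into its parts on $T$ and $T^c$ gives
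$$\frac1m\sum_j|Z_j|_V^2\le2\Big(1+\frac{\|Z_T\|^2}m\Big)\operatorname{tr}V+2\Big|\frac{Z^{\mathrm T}Z}m-I\Big|_\infty|V_{T^c\times T^c}|_1.$$
Since $\mathbb E\|Z_T\|^2\le C(m+\bar s)$ and $\mathbb E|Z^{\mathrm T}Z/m-I|_\infty\le CL/\sqrt m$, we get $\mathbb E\Phi(Z)\le C$.

There are at most $e^{C\bar sL}$ choices of $(z,M,T,\theta)$. By (F2), all of them satisfy $\Phi(W)^2\le CL^2M^2/n\le L^3M^2/n$. Centering at the empirical mean only decreases the sum, which proves (d). The conclusion also holds for messages restricted to $T$, because $\mathcal V(T,M)$ is closed under restriction to $T\times T$.

(e) Condition on $\mathbf X$ satisfying (a) and (c). Let $A$ be the matrix with columns $a_l$, $l\in E$. For $l\notin T$ we have $a_l=(I-P_T)x_l$. For $l\in T$, the vector $a_l$ is $|a_l|_2^2$ times the corresponding column of $\mathbf X_T(\mathbf X_T^{\mathrm T}\mathbf X_T)^{-1}$. Moreover, every column of $A$ lies in $\mathcal W_F$ for $F=E\cup(T\triangle S)$. Hence (a) and (c) give
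$$\|A\|^2\le CN,\qquad\|A_{\mathcal H_j}\|^2\le C(n+K)L,\tag{9}$$
where $A_{\mathcal H_j}$ consists of the rows on machine $j$.

Apply (c) with $I=\{i:|a_{li}|>L/2\}$. It gives $|I|L^2/4\le C(K+|I|)L$, so $|I|\le K$. Therefore
$$a_l=a_l'+a_l'',\qquad|a_l'|_\infty\le L/2,\qquad|a_l''|_2^2\le CKL.\tag{10}$$

For each $K$ there are at most $e^{CKL}$ pairs $(T,E)$, so we use (F2) with $t=CKL$. First, it gives $|A^{\mathrm T}\epsilon|_2^2\le CNKL$, which bounds the first sum in (e).

For the second sum, put $h_1=L^{3/2}/\sqrt n$ and $h_2=L\sqrt{K(n+K)}/n$. The matrix $G=(G_{jl})_{j\le m,\,l\in E}$ is linear in $\epsilon$, so
$$\Phi(\epsilon)=\inf\big\{|G'|_\infty/h_1+|G''|_2/h_2:\ G=G'+G''\big\}$$
is a seminorm. By (9), $\Phi\le C(KL)^{-1/2}|\cdot|_2$. When $\epsilon$ is replaced by a standard Gaussian vector, the splitting (10) gives $\mathbb E|G'|_\infty\le Ch_1$ and $\mathbb E|G''|_2^2\le CK^2L/n^2\le Ch_2^2$. Thus (F2) yields $\Phi(\epsilon)\le C$. By (8),
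$$\sum_{l\in E}\omega(G_l)^2\le CK\alpha^2h_1^2+\frac{C\alpha}mh_2^2\le CL^3K\Big\{\frac{\alpha^2}n+\frac\alpha N\Big(1+\frac Kn\Big)\Big\}.$$
Finally, $K\le1/\lambda_0$ implies $\alpha K\le\sqrt n$, and (e) follows. ∎

The rest of the proof of Theorem 1 is deterministic on the event of Lemma 2.

### A.3 Accuracy of Algorithm 1

**Lemma 3** (i) *If $1\le k\le s$ and $|T\triangle S|\le k$, then*
$$|\operatorname{Fit}(y,T,k)-\bar\beta|_2\le CL^{5/2}\big(\sqrt{\lambda_0}+\lambda_0\sqrt k\big).$$
(ii) *If $(T,K)$ is close, then $|\hat\theta_l-\bar\theta_l|_2\le\delta$ for every $l$.*

*Proof* In case (i), put $(\bar\theta,\bar z,\chi)=(\bar\beta,\bar r,L\sqrt{k/N})$. In case (ii), put $(\bar\theta,\bar z,\chi)=(\bar\theta_l,a_l,\sqrt{KL/N})$ and $k=0$, and write $T$ for $T\setminus\{l\}$. In both cases $1/N\le\chi\le2L^{-2}$. By (5) and (7),
$$\zeta:=L^{5/2}\Big(\frac\alpha n+\frac{\alpha s}N+\frac{\alpha k}{n\sqrt m}\Big)^{1/2}\le\min\big\{L^{-1/2},\ L^{5/2}(\sqrt{\lambda_0}+\lambda_0\sqrt k)\big\}.$$

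Let $u_t=\theta_t-\bar\theta$, and suppose that $|u_t|_2\le M_t$. Since $|\bar\theta|_2\le LR$, Lemma 2(d) applies to $\theta_t$. Let $\Omega$ be the union of $T$, the supports of $\bar\theta$ and $\theta_t$, and the coordinates kept at step $t$. Then $|\Omega|\le\bar s$ and $|\Omega\setminus T|\le3Lk$. Lemma 1(ii), applied to multiples of $vv^{\mathrm T}$ with $v$ supported on $\Omega$, gives
$$|(\hat g-\bar g)_\Omega|_2\le CM_t\zeta.$$

The clean mean is $\bar g=N^{-1}\mathbf X^{\mathrm T}(\bar z-\mathbf Xu_t+q)$, where the clipping correction satisfies
$$|q_i|\le(|\bar z_i|-L/2)_++(|(\mathbf Xu_t)_i|-LM_t/2)_+.$$
By Lemma 2(a) and the argument for (10), at most $\bar s$ entries of $\mathbf Xu_t$ exceed $LM_t/2$ in magnitude. Their $\ell_2$ norm is at most $C\sqrt{\bar sL}\,|u_t|_2$.

In case (i), the first term in the bound on $q_i$ vanishes. Also $\bar r$ is orthogonal to the columns in $S$ and $|\Omega\setminus S|\le3Lk$, so Lemma 2(b) gives $|(\mathbf X^{\mathrm T}\bar z)_\Omega|_2\le CN\chi$. In case (ii), $(\mathbf X^{\mathrm T}\bar z)_\Omega=0$, and the first term is bounded by (10). In both cases,
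$$|N^{-1}\{\mathbf X^{\mathrm T}(\bar z+q)\}_\Omega|_2\le C\chi+CL^{-2}|u_t|_2.$$
By Lemma 2(a), we can fix $\eta$ and $c_0$ so that $\|I-\eta\mathbf X_\Omega^{\mathrm T}\mathbf X_\Omega/N\|\le1-4c_0$ for every such $\Omega$. Then $\tilde\theta=\theta_t+\eta\hat g$ satisfies
$$|(\tilde\theta-\bar\theta)_\Omega|_2\le(1-4c_0+CL^{-2})|u_t|_2+C(M_t\zeta+\chi).$$

Thresholding discards at most $k$ coordinates of $\operatorname{supp}(\bar\theta)$. If it discards any, it keeps at least $(L-1)k$ coordinates of no smaller magnitude on which $\bar\theta$ vanishes. It therefore increases the error by a factor of at most $1+(L-1)^{-1/2}$. Rounding adds at most $1/N$. Using $M_t\le1+r_t$ and $\zeta\le L^{-1/2}$, we obtain
$$|u_{t+1}|_2\le(1-3c_0)|u_t|_2+c_0r_t+C(\zeta+\chi).$$
By induction, $|u_t|_2\le\max\{r_t,C(\zeta+\chi)/c_0\}\le M_t$ for all $t$. Since $r_L\le1/N$, the final error is at most $C(\zeta+\chi)$. By (7), $\chi\le L\lambda_0\sqrt k$ in case (i) and $\chi\le\sqrt{L\lambda_0}$ in case (ii). Both claims follow. ∎

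### A.4 Accuracy of the partial covariances

Call $l$ *admissible* if $l\notin T$ or $|\beta_l^0|\le\delta$. Put $\gamma_l=a_l^{\mathrm T}\mathbf X\beta^*/N$. By (6) and Lemma 2(b),
$$|\bar\beta_l-\beta_l^*|\le|\beta_l^*|/4\qquad(l\in S).\tag{11}$$

**Lemma 4** *Let $(T,K)$ be close, and suppose that $|\beta^0-\bar\beta|_2\le\delta/4$ and $|\beta^*_{S\setminus T}|_2\le\delta$. For every set $E$ of at most $K$ admissible indices,*
$$|(\hat\gamma(T)-\gamma)_E|_2\le C\sqrt K\,\delta^2.$$

*Proof* Fix an admissible $l$, and write $a=a_l$ and $\beta'=\beta^0_{T\setminus\{l\}}$. Let $\Delta_1=\bar\theta_l-\hat\theta_l$ and $\Delta_2=\bar\beta-\beta'$. By Lemma 3 and (11), $|\Delta_1|_2\le\delta$ and $|\Delta_2|_2\le3\delta$. The two residuals in (4) are
$$\hat a=a+\mathbf X\Delta_1,\qquad\hat r=\bar r+\mathbf X\Delta_2.$$
Put $f'=\phi_L(\hat a)-\hat a$, $h'=\phi_L(\hat r)-\hat r$, $f=\mathbf X\Delta_1+f'$ and $h=\mathbf X\Delta_2+h'$. By (10) and Lemma 2(b),
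$$|f_i'|\le\big(|a_i''|+|(\mathbf X\Delta_1)_i|-L/2\big)_+,\qquad|h_i'|\le\big(|(\mathbf X\Delta_2)_i|-L/2\big)_+.$$
Now $(t-L/2)_+\le\min(t,t^2/L)$ for $t\ge0$, and $|a''|_2^2\le CKL\le CN\delta^2$. Hence
$$|f|_2^2+|h|_2^2+|h'|_2^2+L|f'|_1+L|h'|_1\le CN\delta^2.\tag{12}$$

With products taken entrywise, we have two identities:
$$\phi_L(\hat a)\phi_L(\hat r)=a\hat r+(\mathbf X\Delta_1)\bar r+\big[ah'+f'\bar r+fh\big],\tag{13}$$
$$\phi_L(\hat a)\phi_L(\hat r)=a\bar r+\phi_L(\hat a)\,\mathbf X\Delta_2+\phi_L(\hat r)\,\mathbf X\Delta_1+\big[\phi_L(\hat a)h'+\phi_L(\hat r)f'-fh\big].\tag{14}$$
By (10) and (12), each bracket has $\ell_1$ norm at most $CN\delta^2$.

Let $u\in\mathbb R^m$ be the vector of clean messages in (4). We use (13) to compute its mean. Since $\beta'$ is supported on $T\setminus\{l\}$, the normal equations give
$$a^{\mathrm T}\hat r=a^{\mathrm T}y=N\gamma_l+a^{\mathrm T}\epsilon.$$
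Since $\bar r$ is orthogonal to the columns in $S$, only the coordinates in $T\setminus S$ contribute to $(\mathbf X\Delta_1)^{\mathrm T}\bar r$. Thus $|(\mathbf X\Delta_1)^{\mathrm T}\bar r|/N\le C\delta\sqrt{KL/N}\le C\delta^2$, and
$$|\bar u-\gamma_l|\le|a^{\mathrm T}\epsilon|/N+C\delta^2.$$

We use (14) to bound the effect of the Byzantine machines. Averaged within machine $j$, its first three terms are
$$G_{jl},\qquad g_j(x_l,\hat\theta_l,1)^{\mathrm T}\Delta_2,\qquad g_j(y,\beta',1)^{\mathrm T}\Delta_1.$$
Apply Lemma 2(d) with the set $T\cup S$, which supports both $\Delta_1$ and $\Delta_2$. It shows that the last two sequences have empirical variance at most $9\delta^2L^3(1+\bar sL/m)/n$. By (7) and (8), each has $\omega_c\le C\delta L^{5/2}\sqrt{\lambda_0}\le C\delta^2$. Consequently $\omega_c(u)\le2\omega(G_l)+C\delta^2$.

Lemma 1(i) now gives
$$|\hat\gamma_l(T)-\gamma_l|\le|a_l^{\mathrm T}\epsilon|/N+6\omega(G_l)+C\delta^2.$$
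Summing the squares over $E$ and applying Lemma 2(e) completes the proof. ∎

### A.5 Proof of Theorem 1

*Coarse phase.* We maintain $|T\triangle S|\le k$, which holds initially. If $k>k_*$, then $\sqrt{\lambda_0}<L^4\lambda_0\sqrt k$, so Lemma 3 gives $|\beta-\bar\beta|_2^2\le CL^{13}\lambda_0^2k$. By (11), every misclassified coordinate has $|\beta_l-\bar\beta_l|\ge\lambda/4$. Their number is at most $Ck/L\le k/2$, so the invariant is preserved. If this phase reaches $k=0$, then $T=S$.

*Fine phase.* Otherwise $1\le k\le k_*$, and Lemma 3 gives $|\beta^0-\bar\beta|_2\le\delta/4$. We show that each pass through step 4 starts with
$$|S\setminus T|\le k,\qquad|T\setminus S|\le2Lk,\qquad|\beta^*_{S\setminus T}|_2\le\delta.\tag{15}$$
For the first pass this follows from step 3 and (11).

Within a pass, put $K=4Lk$. Every model at which $\hat\gamma$ is evaluated forms a close pair with $K$, and adding variables preserves the first and last inequalities in (15). So Lemma 4 applies throughout the pass, with error at most $\Delta=C\sqrt{Lk}\,\delta^2$. The definitions of $\lambda$, $\delta$ and $k_*$ give
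$$\Delta^2/\lambda^2\le Ck/L,\qquad\Delta\le CL^{-1/2}\delta.\tag{16}$$

Consider first the forward steps. Let $\mathcal E(T)=|(I-P_T)\mathbf X\beta^*|_2/\sqrt N$. By Lemma 2(a),
$$c|\beta^*_{S\setminus T}|_2\le\mathcal E(T)\le C|\beta^*_{S\setminus T}|_2.$$
For $l\notin T$ we have $\gamma_l=x_l^{\mathrm T}(I-P_T)\mathbf X\beta^*/N$. Thus $\mathcal E(T)^2=\sum_{l\in S\setminus T}\beta_l^*\gamma_l$, which gives $|\gamma_{S\setminus T}|_2\ge c\mathcal E(T)$.

Let $F$ be the set that is added. Since $|S\setminus T|\le k$,
$$|\gamma_F|_2\ge|\hat\gamma_F|_2-\Delta\ge|\hat\gamma_{S\setminus T}|_2-\Delta\ge c\mathcal E(T)-2\Delta.$$
Subtracting the best multiple of $\mathbf X\gamma_F$ from $(I-P_T)\mathbf X\beta^*$ shows that
$$\mathcal E(T\cup F)^2\le\mathcal E(T)^2-c|\gamma_F|_2^2.$$
So $\mathcal E$ never increases, and it shrinks by a constant factor while it exceeds $C\Delta$. It starts below $C\delta$, and $(1-c)^L\le1/N\le\delta$. After $L$ steps, therefore,
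$$|\beta^*_{S\setminus T}|_2\le C\Delta,\qquad|S\setminus T|\le C\Delta^2/\lambda^2.\tag{17}$$

Consider next the deletion step. An index with $|\beta_l^0|>\delta$ belongs to $S$ and is correctly kept. All other indices are admissible. For $l\in T$,
$$\gamma_l=\nu_l\beta_l^*+a_l^{\mathrm T}\mathbf X\beta^*_{S\setminus T}/N,\qquad\nu_l=|a_l|_2^2/N\ge\rho/2.$$
By Lemma 4, (9) and (17), every set $E\subseteq T$ of at most $K$ admissible indices satisfies
$$\sum_{l\in E}(\hat\gamma_l-\nu_l\beta_l^*)^2\le C\Delta^2.$$
A wrongly kept index contributes at least $(\rho\lambda/4)^2$ to this sum. A wrongly deleted index contributes at least $(\rho\beta_l^*/4)^2\ge(\rho\lambda/4)^2$. By (16), there cannot be $K$ wrong decisions, so we may take $E$ to be the set of all of them.

Together with (16) and (17), this shows that the new model satisfies
$$|T\triangle S|\le C\Delta^2/\lambda^2\le k/2,\qquad|\beta^*_{S\setminus T}|_2\le C\Delta\le\delta.$$
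Hence (15) holds with $\lfloor k/2\rfloor$ in place of $k$. When $k$ reaches zero, $T=S$. ∎

### A.6 Proof of Theorem 2

Let $h_r$ be the orthonormal Hermite polynomials, and let $H_\nu$ denote their products over the covariate entries. The response vector $y$ has the same law under $\mathbb P$ and $\mathbb Q$. Expanding $f$ in the $H_\nu$ and applying the Cauchy–Schwarz inequality gives
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le(\mathcal A-1)\operatorname{Var}_{\mathbb Q}f,\qquad\mathcal A=\sum_{|\nu|\le d}\mathbb E\big\{\mathbb E_{\mathbb P}(H_\nu\mid y)\big\}^2.$$

For a single observation,
$$\mathbb E\big(e^{\theta^{\mathrm T}X-|\theta|_2^2/2}\mid Y,\xi,v\big)=\exp\big\{\varrho\xi Y\theta^{\mathrm T}v-(\varrho\theta^{\mathrm T}v)^2/2\big\}.$$
Comparing coefficients, for a multi-index $\nu$ of degree $r$ we get
$$\mathbb E\{H_\nu(X)\mid Y,\xi,v\}=\sqrt{r!/\nu!}\;v^\nu\varrho^rh_r(\xi Y).$$
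Write each square in $\mathcal A$ using independent copies $v'$ and $\xi'$ of the hidden variables. The multinomial theorem then gives
$$\mathcal A=\sum_{r\le d}c_r\varrho^{2r}\,\mathbb E(v^{\mathrm T}v')^r,\qquad c_r=\sum_{\sum_ir_i=r}\mathbb E_y\Big\{\mathbb E_\xi\prod_ih_{r_i}(\xi_iY_i)\Big\}^2\ge0,$$
where $\xi_i$ is the label of the machine holding observation $i$.

By Mehler's formula, for small $\tau$,
$$\sum_r\tau^r\,\mathbb E_Y\{h_r(\xi Y)h_r(\xi'Y)\}=(1-w)^{-1/2},\qquad w=2\xi\xi'\tau-(\xi^2+\xi'^2-1)\tau^2.$$
Independence across machines yields the power series identity
$$\Psi(\tau):=\sum_rc_r\tau^r=(1-\tau)^{-n_0}\big\{\mathbb E_{\xi,\xi'}(1-w)^{-n/2}\big\}^m.$$

The overlap $sv^{\mathrm T}v'$ is hypergeometric, and its $r$-th factorial moment is at most $(s^2/p)^r\le1$. Its $r$-th moment is therefore at most the $r$-th Bell number, which is at most $r^r$. It follows that $\mathcal A\le\Psi(d/s)$, provided the series converges there.

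Let $|\tau|\le d/s$. We have $1\le|\xi|,|\xi'|\le2/\alpha$ and $0\le\xi^2+\xi'^2-1\le\xi^2\xi'^2$. Moreover,
$$\frac{nd}{\alpha^2s}=\frac d{\kappa\,\alpha\sqrt m}\le c.$$
For $c$ small enough, these give $|w|\le3|\xi\xi'\tau|$ and $n|w|\le1/2$. The closed form of $\Psi$ is thus analytic on a neighborhood of the disc $|\tau|\le d/s$, and the series converges there.

Now take $\tau=d/s$. Since $\mathbb E\xi=0$ and $\mathbb E\xi^2\le2/\alpha$, we have $\mathbb Ew\le0$ and $\mathbb Ew^2\le36\tau^2/\alpha^2$. Therefore
$$\mathbb E(1-w)^{-n/2}\le1+\frac n2\mathbb Ew+Cn^2\mathbb Ew^2\le1+\frac{Cn^2d^2}{\alpha^2s^2}.$$
Raising this to the power $m$ and using $(1-\tau)^{-n_0}\le e^{2n_0\tau}$ gives $\mathcal A\le\exp(Cd^2/\kappa^2+2n_0d/s)$. ∎
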